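# A Hadamard Theorem for Non-monotone Variational Inequalities and Implications for Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Hadamard's theorem, an equation $F(x)=0$ in $\mathbb R^m$ is solvable when the Jacobian of $F$ is uniformly non-singular. We extend this theorem to a variational inequality (VI) over an arbitrary closed convex set $K$. The hypothesis is uniform non-singularity of the Jacobian on each face of the recession cone of $K$, with no restriction on the signs of the determinants. A linear growth condition is also imposed, unless $K$ is the sum of a compact set and a cone. We prove that the normal mapping is then automatically norm coercive, and that its degree is determined by the Jacobian at a single point. The VI is solvable under all bounded continuous perturbations if and only if this degree is nonzero. If the face determinants are positive, the degree is one, which extends the existence theory of P-matrix Jacobians to all closed convex sets. Examples show that the hypotheses cannot be dropped, and we apply the results to games with unbounded action sets.

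## 1 Introduction

This paper asks when the solvability of a non-monotone VI$(K,F)$ can be read from the Jacobian of $F$. For compact $K$, continuity is enough [11]. For $K=\mathbb R^m$, Hadamard's theorem [10] only needs the singular values of $\nabla F(x)$ to be bounded away from zero. That condition is pointwise, it involves no signs, and coercivity is part of its conclusion.

For other unbounded sets, the known Jacobian conditions prescribe signs. On the nonnegative orthant, they include Cottle's positively bounded Jacobians [2], uniform P-functions [14, 15], and the uniform P-matrix condition used for games [17]. Like the Gale–Nikaido theorem [6] and Robinson's theorem on coherent orientation [19], these conditions give uniqueness along with existence. Kojima and Saigal [13] studied the other extreme, in which all principal minors are negative. Multiple solutions are also allowed by the results of Karamardian [12], Gowda and Pang [7], and Gowda and Sossa [8]. These results require $F$ to be positively homogeneous, or to be comparable at infinity with one fixed homogeneous mapping, which is not a pointwise property of the Jacobian.

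Arefizadeh and Nedić [1] recently proposed to base existence on non-singularity. They assume that the normal mapping is norm coercive and that its generalized Jacobian satisfies a rank-type condition away from the zeros. They also isolate the property that all principal sub-matrices of $\nabla F(x)$ have singular values bounded away from zero. However, they derive both this property and, for unbounded $K$, the coercivity from uniform P-conditions, under which existence was already known. This leaves open what the singular value bound implies by itself.

Two difficulties arise when the signs are free. The normal mapping has folds, so global inverse function theorems do not apply to it. Also, averages of admissible Jacobians can be singular, so the mean value theorem gives no bound. We overcome both, on general convex sets. The results are as follows.

1. In Section 2, we prove a mean-value inequality along an arbitrary closed convex cone (Theorem 1). Its proof combines classical path lifting [10, 18] with a new step: one coincidence $F(a)=F(b)$ along the cone generates an infinite chain of coincidences, and such a chain is impossible.

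2. In Section 3, we prove the main result (Theorem 2). The normal mapping is norm coercive, and its degree is that of the linear complementarity problem defined by one Jacobian on the recession cone. This gives a necessary and sufficient condition for solvability under bounded perturbations. The mapping need not have a homogeneous limit at infinity.

3. We show that positive face determinants force degree one on every closed convex cone (Theorem 3). Hence the existence part of Cottle's theorem holds on every closed convex set (Corollary 1). We also exhibit an unsolvable problem whose Jacobian is uniformly non-singular and whose linearizations are all solvable (Example 2).

4. In Section 4, we obtain equilibria of games from a test at a single action profile.

Section 5 concludes the paper.

## 2 Preliminaries

Throughout, $K\subseteq\mathbb R^m$ is nonempty, closed and convex, $F:K\to\mathbb R^m$ is continuous, and $\|\cdot\|$ is the Euclidean norm.

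**Definition 1.** A point $x\in K$ solves VI$(K,F)$ if $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. The solution set is denoted by SOL$(K,F)$.

### 2.1 Normal Mapping and Its Degree

Let $\Pi_K$ be the projection on $K$. The normal mapping is
$$F_K^{\rm nor}(z)=z-\Pi_K[z]+F(\Pi_K[z]),\qquad z\in\mathbb R^m .$$
For $q\in\mathbb R^m$, we have (see [4, Proposition 1.5.9])
$$F_K^{\rm nor}(z)=-q\iff z=x-F(x)-q\ \text{ for some }x\in{\rm SOL}(K,F+q),\tag{1}$$
and in that case $x=\Pi_K[z]$.

A continuous mapping $\Phi:\mathbb R^m\to\mathbb R^m$ is *norm coercive* if $\|\Phi(z)\|\to\infty$ as $\|z\|\to\infty$. Its Brouwer degree at a value $y$, on any open ball containing $\Phi^{-1}(y)$, is then independent of $y$. We denote it by $\deg\Phi$. If $\deg\Phi\neq0$, then $\Phi$ is onto. Adding a bounded continuous mapping to $\Phi$ preserves both norm coercivity and the degree. We use the other standard properties of the degree [4, Section 2.1] freely.

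### 2.2 Non-Singularity of the Jacobian on Faces

Let $C=\{v\mid K+v\subseteq K\}$ be the recession cone of $K$, and let $C^*=\{w\mid\langle w,v\rangle\ge0\ \forall v\in C\}$ be its dual. Faces are always nonempty. We write ${\rm ri}$ and ${\rm rbd}$ for the relative interior and the relative boundary.

Every face $D$ of $C$ is a closed convex cone, and $D+{\rm ri}\,D\subseteq{\rm ri}\,D$. Each point of ${\rm rbd}\,D$ lies in a face of $C$ that is contained in $D$ and has smaller dimension [20, Section 18]. We let $P_D$ be the orthogonal projection on ${\rm span}\,D$.

**Definition 2.** For a matrix $M$ and a nonzero face $D$ of $C$, the *compression* $M_D$ is the operator $v\mapsto P_DMv$ on ${\rm span}\,D$. Its determinant is a *face minor* of $M$. We put
$$\sigma_C(M)=\inf_{D\ne\{0\}}\sigma_{\min}(M_D),$$
with $\sigma_C(M)=+\infty$ if $C=\{0\}$.

The compressions are explicit for the usual cones.

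- For $\mathbb R^m$, the only compression is $M$.
- For $\mathbb R^m_+$, they are the principal sub-matrices.
- For the second-order cone, they are $M$ and the numbers $\langle v,Mv\rangle$, where $v$ is a unit vector on the boundary of the cone.
- For the semidefinite cone, there is one for each nonzero subspace $V$, acting on the symmetric matrices with range in $V$.

**Lemma 1.** *Let $v\in C$, $w\in C^*$ and $\langle w,v\rangle\le0$. Then there is a face $D$ of $C$ with $v\in D$ and $P_Dw=0$.*

*Proof.* We have $\langle w,v\rangle=0$, so we can take $D=C\cap w^\perp$. ∎

If $v$ solves VI$(C,G)$, then Lemma 1 applies with $w=G(v)$. In particular, if all face minors of $M$ are nonzero, then ${\rm SOL}(C,M)=\{0\}$.

**Definition 3.** If ${\rm SOL}(C,M)=\{0\}$, we put $\deg(M,C)=\deg M_C^{\rm nor}$.

This is well defined, because $M_C^{\rm nor}$ is positively homogeneous and vanishes only at the origin. The number $\deg(M,C)$ is constant along any path of matrices for which it is defined. It equals $1$ if $M$ is strictly copositive on $C$, since $M$ can then be joined to the identity by a segment.

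On the orthant, $\deg(M,C)$ is the usual degree of a linear complementarity problem [3, Section 6.1]. For generic $q$, it is the sum of ${\rm sign}\det M_{SS}$ over the supports $S$ of the solutions of VI$(\mathbb R^m_+,M+q)$, where the empty support counts $+1$.

Our hypothesis on the Jacobian is the following.

**Assumption 1.** There are a bounded set $E\subseteq K$, which is empty if $K$ contains a line, and a continuous function $\omega:[0,\infty)\to(0,\infty)$ with $\int_0^\infty\omega=\infty$, such that $F$ is continuously differentiable on an open set containing $K\setminus E$ and
$$\sigma_C(\nabla F(x))\ge\omega(\|x\|)\qquad\text{for all }x\in K\setminus E .$$

The basic case is $E=\emptyset$ and $\omega\equiv\mu>0$.

We call $a\in K$ *regular* if $(a+C)\cap E=\emptyset$. If $a$ is regular, so is every point of $a+C$. We will also use the following fact:

**(R)** For every bounded set $B\subseteq K$ there is $\rho\ge0$ such that $b+\rho u$ is regular for all $b\in B$ and all unit vectors $u\in C$.

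This is trivial if $E=\emptyset$. Otherwise $C$ is pointed, so some vector $e$ satisfies $\langle e,v\rangle\ge\|v\|$ on $C$. For large $\rho$, the functional $\langle e,\cdot\rangle$ is then larger on $b+\rho u+C$ than on $E$.

### 2.3 A Mean-Value Inequality along Cones

The $\omega$-length of a piecewise smooth path $x(t)$ in $\mathbb R^m$ is $\int\omega(\|x(t)\|)\|x'(t)\|\,dt$. Let $d(x,y)$ be the infimum of the $\omega$-lengths of the paths from $x$ to $y$. Then $d$ is a metric, and
$$d(0,x)\ge\int_0^{\|x\|}\omega .$$
Thus $d$-bounded sets are bounded. Consequently, a path of finite $\omega$-length has finite Euclidean length. If $\omega\equiv\mu$, then $d(x,y)=\mu\|x-y\|$.

**Theorem 1.** *Let Assumption 1 hold. For every regular point $a$, every face $D$ of $C$ and every $v\in D$,*
$$\|P_D(F(a+v)-F(a))\|\ge d(a,a+v).\tag{2}$$

*Proof.* We use induction on $\dim D$, for all regular points simultaneously. The case $D=\{0\}$ is trivial.

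Let $L={\rm span}\,D$ and $U=a+{\rm ri}\,D$. Regard $H=P_DF$ as a mapping into $L$, defined on a neighborhood of $a+D$ in $a+L$. By Assumption 1, $H$ is a local diffeomorphism at each point of $a+D$. If $D'\subseteq D$, then $\|P_Dw\|\ge\|P_{D'}w\|$ for all $w$. Hence the induction hypothesis gives
$$\|H(x+v)-H(x)\|\ge d(x,x+v)\qquad\text{for all }x\in a+D,\ v\in{\rm rbd}\,D.\tag{3}$$

*Lifting paths.* Let $\gamma:[0,1]\to L$ be continuously differentiable. A *lift* of $\gamma$ is a continuous path $x(t)$ with $H(x(t))=\gamma(t)$. A lift in $U$ exists locally from any point of $U\cap H^{-1}(\gamma(0))$, and it is determined by its starting point. By Assumption 1,
$$\omega(\|x(t)\|)\,\|x'(t)\|\le\|\gamma'(t)\|.\tag{4}$$
Therefore a lift defined on $[0,\tau)$ has a limit at $\tau$. It follows that a lift either exists in $U$ on all of $[0,1]$, or reaches $a+{\rm rbd}\,D$.

We first show that $H(b)\ne H(a)$ for every $b\in U\setminus\{a\}$. Suppose that $H(b)=H(a)=y$ for such a point $b$. Put
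$$x_0(t)=a+t(b-a),\qquad\gamma=H\circ x_0,\qquad b_0=a,\qquad b_1=b .$$
Then $\gamma$ is a loop at $y$. Let $\ell$ be its length.

*Step 1: the coincidence repeats.* Assume in this step that $D\ne L$, so that $0\notin{\rm ri}\,D$. We construct lifts $x_k$ of $\gamma$ in $a+D$, running from $b_k$ to a point $b_{k+1}$, such that $b_{k+1}-b_k\in{\rm ri}\,D$. The lift $x_0$ has these properties.

Given $x_{k-1}$, let $x_k$ be the lift starting at $b_k\in U$. Continue it for as long as
$$x_k(t)-x_{k-1}(t)\in{\rm ri}\,D.\tag{5}$$
Relation (5) holds at $t=0$, and it implies that $x_k(t)\in U$.

Suppose that (5) first fails at a time $\tau\le1$. Then $x_k(\tau)-x_{k-1}(\tau)\in{\rm rbd}\,D$. Both points have the image $\gamma(\tau)$, so they coincide by (3). Since $H$ is injective near this common point, $x_k(t)=x_{k-1}(t)$ for $t$ slightly smaller than $\tau$. This contradicts (5).

Thus (5) holds on $[0,1]$, and we set $b_{k+1}=x_k(1)$. For $j>k$ we have $b_j-b_k\in{\rm ri}\,D$, so the points $b_k$ are distinct. They lie in the closed discrete set $(a+D)\cap H^{-1}(y)$. Hence $d(a,b_k)\to\infty$.

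*Step 2: a distant lift is closed.* If $D\neq L$, fix $k$ with $d(a,b_k)>2\ell$. If $D=L$, take $k=0$. Consider the loops
$$\gamma_s=y+s(\gamma-y),\qquad s\in[0,1].$$
We claim that each of them lifts from $b_k$ within $U$. This is clear if $D=L$, because ${\rm rbd}\,D$ is empty. Otherwise, suppose that the lift reaches a point $z\in a+{\rm rbd}\,D$. Then $d(b_k,z)\le\ell$ by (4), and $d(a,z)\le\|H(z)-y\|\le\ell$ by (3). This contradicts the choice of $k$.

For a local homeomorphism, if all paths of a homotopy with fixed ends lift from one starting point, then the lifts have the same endpoint [5, Theorem 4.10]. The lift of $\gamma_0$ is constant, while the lift of $\gamma_1$ ends at $b_{k+1}\ne b_k$. This contradiction shows that $b$ does not exist.

*Step 3: the inequality.* By (3), it suffices to consider $x=a+v\in U$. Starting at $x$, lift the segment from $H(x)$ to $H(a)$. Stop the lift when it reaches $a+{\rm rbd}\,D$ or when the segment ends, and call the last point $z$.

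If $z\in U$, then $H(z)=H(a)$, so $z=a$ by Steps 1 and 2. Otherwise (3) applies. In both cases $\|H(z)-H(a)\|\ge d(z,a)$. Since $H(z)$ lies on the segment, (4) gives
$$\|H(x)-H(a)\|=\|H(x)-H(z)\|+\|H(z)-H(a)\|\ge d(x,z)+d(z,a)\ge d(x,a).\qquad∎$$

## 3 Non-Monotone Variational Inequalities

Theorem 1 controls $F$ on translates of $C$. To pass to the whole of $K$, we need one of two conditions.

**Assumption 2.** At least one of the following holds:

(a) $K=B+C$ for a compact set $B$.

(b) $\omega\equiv\mu>0$, and there are constants $L_0,L_1$ such that $\|F(x)-F(y)\|\le L_0+L_1\|x-y\|$ for all $x,y\in K$.

Condition (a) holds for all polyhedra, all closed convex cones, and their products with compact convex sets. It places no restriction on the growth of $F$.

Condition (b) places no restriction on $K$. Its growth bound follows from the bound $L_0+L_p\|x-y\|^p$ used in [1], for any $p\ge1$, by dividing a segment into pieces of length at most one.

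### 3.1 Norm Coercivity of the Normal Mapping

Fix a regular point $x_0$, and define
$$K_\lambda=x_0+\lambda(K-x_0)\quad\text{for }0<\lambda\le1,\qquad K_0=x_0+C .$$
These sets contain $x_0$, are contained in $K$, and have recession cone $C$. They decrease to $K_0$ as $\lambda\downarrow0$, and $\Pi_{K_\lambda}[z]$ is continuous in $(\lambda,z)$. Comparing a VI with a problem on its recession cone is a known device [4, 8]. Theorem 1 supplies the required bound from a pointwise hypothesis.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $R>0$. The sets ${\rm SOL}(K_\lambda,F+q)$ are bounded uniformly over $\lambda\in[0,1]$ and $\|q\|\le R$.*

*Proof.* Every such solution $x$ satisfies $F(x)+q\in C^*$, because $x+C\subseteq K_\lambda$.

Suppose that (a) holds. Then $K_\lambda=B_\lambda+C$ with $B_\lambda=x_0+\lambda(B-x_0)$. The union of the sets $B_\lambda$ is a compact subset of $K$. Choose $\rho$ for this union by (R).

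Write $x=b+v$ with $b\in B_\lambda$ and $v\in C$. We may assume that $\|v\|>\rho$. Testing the VI with $b$ gives $\langle F(x)+q,v\rangle\le0$. By Lemma 1, there is a face $D$ containing $v$ with $P_D(F(x)+q)=0$. The point $a=b+\rho v/\|v\|$ is regular, and $x-a\in D$. By Theorem 1,
$$d(a,x)\le\|P_D(F(x)-F(a))\|\le\|F(a)+q\|.\tag{6}$$
The point $a$ lies in a fixed compact subset of $K$, so (6) bounds $x$.

Suppose that (b) holds. Assume that $x_k\in{\rm SOL}(K_{\lambda_k},F+q_k)$, with $\|q_k\|\le R$ and $t_k=\|x_k-x_0\|\to\infty$. By the growth bound, we may pass to a subsequence such that
$$\frac{x_k-x_0}{t_k}\to v\in C,\qquad\frac{F(x_k)+q_k}{t_k}\to w\in C^*,\qquad\|v\|=1 .$$
Testing with $x_0$ gives $\langle w,v\rangle\le0$. By Lemma 1, $P_Dw=0$ for some face $D$ containing $v$.

The growth bound also gives $\|F(x_0+t_kv)-F(x_k)\|=o(t_k)$. Hence Theorem 1 yields
$$\mu\le\frac{\|P_D(F(x_0+t_kv)-F(x_0))\|}{t_k}\longrightarrow\|P_Dw\|=0,$$
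which is a contradiction. ∎

### 3.2 A Necessary and Sufficient Condition for Stable Existence

We now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $x_0$ be any regular point. Then $F_K^{\rm nor}$ is norm coercive and*
$$\deg F_K^{\rm nor}=\deg(\nabla F(x_0),C).\tag{7}$$
*Moreover:*

*(a) If $\deg(\nabla F(x_0),C)\ne0$, then ${\rm SOL}(K,F+h)$ is nonempty and compact for every bounded continuous $h:K\to\mathbb R^m$.*

*(b) If $\deg(\nabla F(x_0),C)=0$, then ${\rm SOL}(K,F+h)$ is empty for some continuous $h$ with compact support.*

*Proof.* By Lemma 2 and (1), the sets $\{z\mid\|F^{\rm nor}_{K_\lambda}(z)\|\le R\}$ are bounded uniformly in $\lambda$. Thus all the mappings $F^{\rm nor}_{K_\lambda}$ are norm coercive, and homotopy invariance gives $\deg F_K^{\rm nor}=\deg F_{K_0}^{\rm nor}$.

For $v\in C$, define
$$G_s(v)=\frac{F(x_0+sv)-F(x_0)}{s}\quad\text{for }0<s\le1,\qquad G_0(v)=\nabla F(x_0)v .$$
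This family is continuous in $(s,v)$. If $v$ solves VI$(C,G_s)$, then Lemma 1 gives a face $D$ with $v\in D$ and $P_DG_s(v)=0$. This forces $v=0$, by Theorem 1 if $s>0$ and by Assumption 1 if $s=0$.

So each normal mapping $(G_s)_C^{\rm nor}$ vanishes only at the origin, and its degree at zero on the unit ball does not depend on $s$. Since
$$F_{K_0}^{\rm nor}(x_0+z)=(G_1)_C^{\rm nor}(z)+F(x_0),$$
relation (7) follows.

(a) The mapping $(F+h)_K^{\rm nor}$ is a bounded perturbation of $F_K^{\rm nor}$. It is therefore norm coercive and has nonzero degree. Its zero set is nonempty and compact, and the claim follows from (1).

(b) We use Hopf's extension theorem, in the way that fixed points of index zero are removed in [16].

We may assume that $K$ has an interior point $x^\circ$. Indeed, after a translation, the affine hull of $K$ is a subspace $V$. The component of $F$ orthogonal to $V$ does not affect the solutions, and scaling it to zero preserves the degree. The normal mapping then becomes the product of the normal mapping in $V$ and the identity on $V^\perp$.

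Let $f(x)=\Pi_K[x-F(x)]$ and $r(x)=x-f(x)$. The mapping $r$ vanishes exactly on the compact set ${\rm SOL}(K,F)$. The projection inequality gives $\langle F(x),r(x)\rangle\ge\|r(x)\|^2$.

Choose a closed ball $Q$, centered at $x^\circ$, whose interior contains ${\rm SOL}(K,F)$. Choose a continuous function $\chi:\mathbb R^m\to[0,1]$ with compact support and $\chi=1$ on $Q$. For $0<\varepsilon<1$, put
$$G=(1-\chi)F+\chi r+\varepsilon\chi\,(f-x^\circ).$$
Then
$$\langle G(x),f(x)-x\rangle\le-\|r(x)\|^2+\varepsilon\chi(x)\|f(x)-x^\circ\|\,\|r(x)\|.$$
On the compact set $(K\cap{\rm supp}\,\chi)\setminus{\rm int}\,Q$, the norm $\|r\|$ has a positive lower bound. Hence, for small $\varepsilon$, VI$(K,G)$ has no solution outside ${\rm int}\,Q$.

On $\Omega=K\cap Q$, we have $G(x)=x-y(x)$, where
$$y(x)=(1-\varepsilon)f(x)+\varepsilon x^\circ\in{\rm int}\,K .$$
Testing with $y(x)$ shows that a solution $x\in\Omega$ equals $y(x)$. Thus all solutions of VI$(K,G)$ lie in ${\rm int}\,\Omega$ and are zeros of $G$. By (1), all zeros of $G_K^{\rm nor}$ lie in ${\rm int}\,\Omega$ as well. Since $G_K^{\rm nor}=G$ on $\Omega$ and $G-F$ is bounded,
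$$\deg(G,{\rm int}\,\Omega,0)=\deg G_K^{\rm nor}=\deg F_K^{\rm nor}=0 .$$

By Hopf's theorem, a nowhere vanishing field of degree zero on the boundary of a convex body extends continuously to a nowhere vanishing field on the body. Replace $G$ on $\Omega$ by such an extension. The new VI has no solution in ${\rm int}\,\Omega$, because a solution there would be a zero. It has none elsewhere, because the values there are unchanged. The new mapping equals $F$ outside a compact set. ∎

**Remark.** For $K=\mathbb R^m$, the degree in (7) is ${\rm sign}\det\nabla F(x_0)$, and we recover the existence part of Hadamard's theorem with its integral condition. For compact $K$, the degree is $1$. If $K$ is a cone, $E=\emptyset$ and $\omega\equiv\mu$, then (6) with $a=0$ gives
$$\|x\|\le\|F(0)\|/\mu\qquad\text{for all }x\in{\rm SOL}(K,F).\tag{8}$$
This is the bound that holds for a strongly monotone mapping with modulus $\mu$.

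### 3.3 Positive Face Minors

On the orthant, positive principal minors give degree one because they give uniqueness. For symmetric cones, positivity of the face minors is the positive principal minor property of Gowda, Sznajder and Tao [9], and it no longer gives uniqueness.

For example, take the second-order cone $\{(t,u)\in\mathbb R\times\mathbb R^2\mid t\ge\|u\|\}$ and $M={\rm diag}(2,-1,-1)$. The face minors are $1/2$ and $2$. Yet for $q=(-1,0,0)$, every point $(1,u)$ with $\|u\|=1$ is a solution. The degree is nevertheless always one.

**Theorem 3.** *Let $C$ be any closed convex cone. If all face minors of $M$ are positive, then $\deg(M,C)=1$.*

*Proof.* First let $C$ be pointed. We prove the following statement, which for the orthant is due to Gale and Nikaido [6]:

**(S)** For each face $D$ and each nonzero $v\in D$, there is $u\in D$ with $\langle Mv,u\rangle>0$.

We use induction on $\dim D$. For a ray, (S) is the positivity of its face minor. Let $\dim D\ge2$. We work in ${\rm span}\,D$, write $A=M_D$, and let $D^*$ be the dual of $D$ in that space. Both $D$ and $D^*$ are pointed and have nonempty interior.

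Suppose that (S) fails for $D$. Then the convex set
$$X=-A^{-1}(D^*\setminus\{0\})$$
meets $D$. It does not contain $0$, and by the induction hypothesis it contains no other point of ${\rm rbd}\,D$. Since $X$ is connected, $X\subseteq{\rm ri}\,D$.

Fix a unit vector $n\in{\rm int}\,D^*$, and consider the compact convex set $B=\{x\in D\mid\langle n,x\rangle=1\}$. Since $-A^{-1}n\in{\rm ri}\,D$, we have $\langle n,A^{-1}n\rangle<0$. Moreover, a positive multiple $\bar x$ of $-A^{-1}n$ lies in ${\rm ri}\,B$.

We claim that $\bar x$ is the only solution of VI$(B,A)$. Let $x$ be a solution, and put $\lambda=\langle Ax,x\rangle$ and $w=Ax-\lambda n$. Then $w\in D^*$ and $\langle w,x\rangle=0$.

If $\lambda\ge0$, then $Ax\in D^*\setminus\{0\}$. This gives $-x\in X\subseteq D$, which is impossible in a pointed cone. So $\lambda<0$. The face $D'=D\cap w^\perp$ contains $x$, and
$$\langle Ax,u\rangle=\lambda\langle n,u\rangle\le0\qquad\text{for all }u\in D'.$$
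By the induction hypothesis, $D'=D$. Hence $w=0$ and $x=\bar x$, as claimed.

In the affine hull of $B$, the normal mapping of VI$(B,A)$ is a bounded perturbation of the identity, so it has degree one. Its only zero is $\bar x$. Its derivative there is the compression $A'$ of $A$ to $n^\perp$. By Cramer's rule,
$$\det A'=\det A\cdot\langle n,A^{-1}n\rangle<0 .$$
This gives degree $-1$, a contradiction. Thus (S) holds.

Now choose $q\in{\rm int}\,C^*$, and let $x$ solve VI$(C,M+q)$. By Lemma 1, $x$ lies in a face on which $\langle Mx,u\rangle=-\langle q,u\rangle\le0$. Then $x=0$ by (S). Hence $-q$ is the only preimage of $-q$ under $M_C^{\rm nor}$. Near this point $M_C^{\rm nor}$ is the identity, so $\deg(M,C)=1$.

For a general cone, write $C=W\oplus C'$, where $W=C\cap(-C)$ and $C'\subseteq W^\perp$ is pointed. Partition $M$ according to $W\oplus W^\perp$. The block $M_{11}$ has positive determinant, since $W$ is a face. Put $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$ and
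$$M_t=\begin{bmatrix}M_{11}&tM_{12}\\ tM_{21}&S+t^2M_{21}M_{11}^{-1}M_{12}\end{bmatrix},\qquad t\in[0,1].$$
The faces of $C$ are the sets $W\oplus D'$, where $D'$ is a face of $C'$. The corresponding face minor of $M_t$ is $\det M_{11}\det S_{D'}$ for every $t$. Hence $S$ has positive face minors on $C'$, and
$$\deg(M,C)=\deg(M_0,C)={\rm sign}\det M_{11}\cdot\deg(S,C')=1.\qquad∎$$

**Corollary 1.** *Let $K$ be any nonempty closed convex set, and let $F$ be continuously differentiable on $K$. Suppose that there are $\delta>0$ and $L\ge1$ such that*
$$\|\nabla F(x)\|\le L,\qquad\det(\nabla F(x))_D\ge\delta$$
*for all $x\in K$ and all nonzero faces $D$ of the recession cone of $K$. Then ${\rm SOL}(K,F+q)$ is nonempty and compact for every $q$.*

*Proof.* The singular values of each compression are at most $L$, and their product is at least $\delta$. Hence $\sigma_C(\nabla F(x))\ge\delta/L^{m-1}$, and Assumptions 1 and 2(b) hold. Apply Theorems 2 and 3. ∎

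For $K=\mathbb R^m_+$, this is Cottle's existence theorem [2]. For a second-order cone complementarity problem with bounded Jacobian, it suffices that $\det\nabla F(x)\ge\delta$ and $\langle v,\nabla F(x)v\rangle\ge\delta$ for the unit boundary vectors $v$ of the cone.

### 3.4 Sharpness of the Conditions

**Example 1.** In each of the following problems, one condition of Theorem 2(a) fails and there is no solution.

*The integral condition fails.* Let $\int_0^\infty\omega<\infty$, $K=[0,\infty)$ and $F(x)=-\int_x^\infty\omega$. Then $F'=\omega>0$, but $F$ is negative everywhere.

*Assumption 2 fails.* Let $K=\{x\in\mathbb R^2\mid x_2\ge x_1^2\}$ and $F(x)=(-1,\;x_2-x_1^2-1)$. The recession cone is a ray, and the only face minor equals $1$. The mapping $F$ has no zeros. On the boundary of $K$ we have $F_2=-1$, so $F(x)\notin C^*$ there.

*The degree is zero.* Let $K=[0,\infty)\times\mathbb R$ and $F(x)=(-x_1-1,\;x_2)$. All principal minors are $\pm1$, but $F_1<0$ on $K$. This problem satisfies the hypotheses of Theorem 8 in the arXiv version of [1], and its normal mapping is norm coercive. Hence the maximal rank conclusion of that theorem needs an additional condition on the signs of the minors.

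One might hope to replace Assumption 1 by full rank of the Jacobian together with solvability of every linearization. The next example rules this out, even when norm coercivity is assumed.

**Example 2.** Let $K=\mathbb R^3_+$ and
$$F(x)=\begin{bmatrix}\sin x_1-\frac14\sin2x_1-\frac18x_1+x_2+x_3-2\\[1mm] 2\sin x_1+\frac18x_1+x_2+3\\[1mm] 2x_1+x_2+x_3+1\end{bmatrix}.$$

*There is no solution.* Since $F_2$ and $F_3$ are positive on $K$, a solution must have $x_2=x_3=0$. But then $F_1(x)\le-3/4$.

*The Jacobian is uniformly non-singular.* We have $\nabla F(x)=M(u)$, where
$$M(u)=\begin{bmatrix}u_1&1&1\\u_2&1&0\\2&1&1\end{bmatrix},\qquad u_1=c-c^2+\tfrac38,\quad u_2=2c+\tfrac18,\quad c=\cos x_1 .$$
These matrices form a compact set, and $\det M(u)=u_1-2\le-11/8$.

*Every linearization is solvable.* Let $\mathcal U=\{u\in\mathbb R^2\mid u_1>0\text{ or }u_1>u_2\}$. A solution $v$ of VI$(K,M(u))$ has $v_3=0$, because the last row is positive. For $u\in\mathcal U$, no nonempty support is possible:

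- Support $\{2\}$ is excluded by the diagonal entry $1$.
- Support $\{1\}$ requires $u_1=0\le u_2$.
- Support $\{1,2\}$ requires $u_1=u_2<0$.

Thus $\deg(M(u),K)$ is defined and constant on the connected set $\mathcal U$. It equals $1$, because $M(1,1)$ is strictly copositive. The Jacobians of $F$ have $u\in\mathcal U$, since
$$\max\{u_1,\,u_1-u_2\}\ge|c|-c^2+\tfrac14\ge\tfrac14 .$$
Hence VI$(K,\nabla F(x)+q)$ is solvable for every $x$ and $q$.

*The normal mapping is norm coercive.* The mapping $F$ is a bounded perturbation of the linear mapping $M(-\frac18,\frac18)$. By the same check of supports, the VI of this matrix has only the zero solution.

Thus (7) can fail when proper principal minors are allowed to vanish.

## 4 Implications for Games

Consider a game with $N$ players. Player $i$ chooses $x_i$ in a closed convex set $K_i\subseteq\mathbb R^{n_i}$ to minimize a twice continuously differentiable cost $f_i(x_i,x_{-i})$. Let
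$$K=K_1\times\cdots\times K_N,\qquad F=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N).$$
The solutions of VI$(K,F)$ are the quasi-Nash equilibria. They are Nash equilibria when each $f_i$ is convex in $x_i$ [4, Proposition 1.4.2].

The faces of $C$ are the products of faces of the players' recession cones. Hence Assumption 1 does not restrict the rows and columns of $\nabla F$ that belong to players with compact action sets.

**Theorem 4.** *(a) Let Assumptions 1 and 2 hold, and let $\deg(\nabla F(x_0),C)\ne0$ at one regular profile $x_0$. Then the set of quasi-Nash equilibria is nonempty and compact. The degree condition holds if $\nabla F(x_0)$ has positive face minors or is strictly copositive on $C$.*

*(b) Let $K_i=[0,\infty)$ for all $i$, and let all principal sub-matrices of $\nabla F(x)$ have singular values at least $\mu>0$ on $K$. Suppose that, at one profile, the Jacobian has a positive diagonal and nonzero degree, as is the case if its entries are nonnegative there. Then the game has a Nash equilibrium, and all Nash equilibria satisfy $\|x\|\le\|F(0)\|/\mu$.*

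*Proof.* Part (a) follows from Theorems 2 and 3 and the remarks after Definition 3.

In part (b), the diagonal entries of $\nabla F$ are continuous and have absolute value at least $\mu$. They are positive at one profile, so they are at least $\mu$ on all of $K$. Thus each $f_i$ is strongly convex in $x_i$. A nonnegative matrix with a nonvanishing diagonal is strictly copositive on the orthant. Assumptions 1 and 2(a) hold, so the claim follows from part (a) and (8). ∎

**Example 3.** Consider the game of [1, Example 2] with added linear costs:
$$f_1=\tfrac12x_1^2+2x_1x_2+q_1x_1,\qquad f_2=\tfrac12x_2^2+3x_1x_2+q_2x_2,\qquad x\in\mathbb R^2_+ .$$
The principal minors of the Jacobian are $1$, $1$ and $-5$, so the P-conditions fail.

The criterion of [1, Theorem 6] requires $J^\top F_K^{\rm nor}(z)\ne0$ for every $J\in\partial F_K^{\rm nor}(z)$ whenever $F_K^{\rm nor}(z)\neq0$. It is verified there for $q=0$. It fails for $q=(2,-4)$, since at $z=(1,0)$ we have
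$$F_K^{\rm nor}(z)=\begin{bmatrix}3\\-1\end{bmatrix},\qquad J=\begin{bmatrix}1&1/3\\3&1\end{bmatrix}\in\partial F_K^{\rm nor}(z),\qquad J^\top F_K^{\rm nor}(z)=0 .$$

Theorem 4(b) applies for every $q$. It also applies to every nonlinear game that has this Jacobian at one profile and whose principal sub-matrices remain uniformly non-singular.

## 5 Conclusions

We have extended Hadamard's existence theorem to variational inequalities over closed convex sets. Under Assumption 2, uniform non-singularity of the Jacobian on the faces of the recession cone makes the normal mapping norm coercive. One Jacobian then decides whether the problem is solvable under all bounded continuous perturbations. Positive face minors always suffice, but other sign patterns are covered as well.

Theorem 1 compares only points whose difference lies in the recession cone. We have not determined whether non-vanishing principal minors of arbitrary signs force a mapping to be injective on a whole rectangle. The existence results do not depend on the answer.

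## References

[1] S. Arefizadeh and A. Nedić. Existence of solutions for non-monotone variational inequalities and implications for games. *J. Optim. Theory Appl.* 210, 23, 2026. arXiv:2512.16141.

[2] R. W. Cottle. Nonlinear programs with positively bounded Jacobians. *SIAM J. Appl. Math.* 14:147–158, 1966.

[3] R. W. Cottle, J.-S. Pang and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[4] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[5] O. Forster. *Lectures on Riemann Surfaces*. Springer, 1981.

[6] D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Math. Ann.* 159:81–93, 1965.

[7] M. S. Gowda and J.-S. Pang. Some existence results for multivalued complementarity problems. *Math. Oper. Res.* 17:657–669, 1992.

[8] M. S. Gowda and D. Sossa. Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones. *Math. Program.* 177:149–171, 2019.

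[9] M. S. Gowda, R. Sznajder and J. Tao. Some P-properties for linear transformations on Euclidean Jordan algebras. *Linear Algebra Appl.* 393:203–232, 2004.

[10] J. Hadamard. Sur les transformations ponctuelles. *Bull. Soc. Math. France* 34:71–84, 1906.

[11] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.* 115:271–310, 1966.

[12] S. Karamardian. An existence theorem for the complementarity problem. *J. Optim. Theory Appl.* 19:227–232, 1976.

[13] M. Kojima and R. Saigal. On the number of solutions to a class of complementarity problems. *Math. Program.* 21:190–203, 1981.

[14] N. Megiddo and M. Kojima. On the existence and uniqueness of solutions in nonlinear complementarity theory. *Math. Program.* 12:110–130, 1977.

[15] J. J. Moré. Coercivity conditions in nonlinear complementarity problems. *SIAM Rev.* 16:1–16, 1974.

[16] B. O'Neill. Essential sets and fixed points. *Amer. J. Math.* 75:497–509, 1953.

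[17] F. Parise and A. Ozdaglar. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. *Games Econom. Behav.* 114:47–82, 2019.

[18] R. Plastock. Homeomorphisms between Banach spaces. *Trans. Amer. Math. Soc.* 200:169–183, 1974.

[19] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.* 17:691–714, 1992.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
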